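\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{them}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\begin{document}

\begin{center}
{\bf \Large On the Brock--Mirman theorem for recursive utility with the CES aggregator and a concave certainty equivalent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}
We study the one-sector stochastic growth model in which lifetime utility is built from the \emph{CES} aggregator and a concave, continuous, law-invariant certainty equivalent. The technology is bounded and strongly concave, satisfies the Inada condition and has shocks of bounded relative size. It contains some independent noise, which may be arbitrarily small. We prove that, if the certainty equivalent is positively homogeneous, then optimal paths from different initial stocks merge geometrically fast for every Markov process of shocks. This gives the Brock--Mirman theorem for Epstein--Zin preferences. If the elasticity of intertemporal substitution is at most one, then homogeneity is also necessary: every other certainty equivalent in our class produces a poverty trap in some Cobb--Douglas economy driven by a finite Markov chain. The entropic certainty equivalent produces such a trap for every elasticity. With i.i.d.\ shocks, the paths merge for all certainty equivalents in the class.

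\section{Introduction}

The stochastic growth model is a central application of dynamic programming in economics. Brock and Mirman \cite{bm} showed that, with a concave technology and i.i.d.\ shocks, the distribution of optimal capital converges to a limit that does not depend on the initial stock. Their theorem has been extended to correlated shocks \cite{dm,hp}, non-stationary environments \cite{mz}, unbounded shocks \cite{kam} and endogenous discounting \cite{eps}. In all these works the agent maximises expected utility.

Quantitative models, such as that of Tallarini \cite{tal}, often use the recursion
$$V_t=W(c_t,M(V_{t+1}))$$
instead. Here $c_t$ is consumption, $M$ is a certainty equivalent applied to the conditional law of $V_{t+1}$, and $W$ is the \emph{CES} aggregator
\begin{equation}\label{ces}
W(c,v)=\left[(1-\beta)c^p+\beta v^p\right]^{1/p},\qquad p<1,\quad 0<\beta<1,
\end{equation}
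read as $c^{1-\beta}v^\beta$ for $p=0$. The elasticity of intertemporal substitution is $1/(1-p)$. A power mean $M$ gives the preferences of Epstein and Zin \cite{ez}. The entropic certainty equivalent
\begin{equation}\label{ent}
M_r(X)=\frac1r\ln \E e^{rX},\qquad r<0,
\end{equation}
gives those of Weil \cite{weil}.

Much of the theory concerns existence and uniqueness of the utility itself, see \cite{mm,ms}. Our starting point is the paper of Ja\'skiewicz and Nowak \cite{jn}. For Weil's preferences and per-period utilities bounded away from zero and infinity, they prove that the Bellman and Koopmans equations have unique solutions. Their main tool is subhomogeneity: $M(\theta X)\ge\theta M(X)$ for $0<\theta<1$. They point out that the economic implications of such programs are less well understood, and they single out $p<0$ as the empirically relevant case.

We ask whether the optimal policy still makes the economy forget its initial stock. The classical proofs compare the Euler equations along two paths. Under recursive utility these equations involve two different distortions of the probabilities, each depending on the value function, and the comparison breaks down. For concave certainty equivalents, and for the bounded, strongly concave and noisy technologies of Section \ref{model}, we obtain the following answers.
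\begin{itemize}
\item If $M$ is positively homogeneous, then optimal paths merge at a geometric rate. The Markov process of shocks need not be monotone, irreducible or mixing. If the shocks are i.i.d., then homogeneity is not needed (Theorem \ref{t1}).
\item If $p\le0$, then homogeneity is necessary and sufficient for stability in all such models, for each fixed $\beta$. Among concave quasi-arithmetic means, only those of Epstein and Zin qualify. For $0<p<1$ homogeneity is not necessary (Theorem \ref{t4}).
\item For all $p$, $\beta$ and $r$, Weil's preferences have at least two stationary distributions in some Cobb--Douglas economy with four Markov states (Theorem \ref{t3}).
\end{itemize}

The closest earlier work concerns the additive aggregator combined with (\ref{ent}). B\"auerle and Ja\'skiewicz \cite{bj} derive the Euler equation of the growth model and use it to obtain a non-trivial stationary distribution. Goswami, Rana and Siu \cite{grs} extend this approach to regime switching. Ma, Stachurski and Wu \cite{msw} prove global stability for an income fluctuation problem, where paths meet at the borrowing constraint. No such meeting point exists in our model. We are not aware of an earlier global stability theorem for the Epstein--Zin growth model with bounded shocks.

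Several of our tools are known. The use of homogeneity of $W$ in first-order conditions goes back to \cite{ez}. Running two monotone paths until their order reverses is the method of Kamihigashi and Stachurski \cite{ks}, which descends from the splitting condition of \cite{df}. Stationary paths are constructed as in Loynes \cite{loy}. Positive lower bounds on capital under expected utility are studied in \cite{cs}. The new steps are Lemmas \ref{key} and \ref{near}, which bring two paths together without an Euler equation, and the construction in Appendices C and D.

Section \ref{prel} collects facts on certainty equivalents and Section \ref{model} describes the model. The main results are stated in Section \ref{main} and specialised in Section \ref{appl}. Sections \ref{comm} and \ref{concl} discuss their scope. The proofs are in the Appendix.

\section{Preliminaries}\label{prel}

Put $\rho=1-p$ and extend $W$ to $[0,\infty)^2$ by continuity. It is concave, non-decreasing and homogeneous of degree one, and $W(c,c)=c$. On $(0,\infty)^2$ its partial derivatives are
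\begin{equation}\label{dW}
W_1=(1-\beta)(W/c)^\rho,\qquad W_2=\beta(W/v)^\rho .
\end{equation}

Let $\mathcal L$ be the set of random variables on an atomless probability space whose values lie in some compact subset of $(0,\infty)$. Throughout the paper, $M:\mathcal L\to(0,\infty)$ satisfies the following conditions.
\begin{itemize}
\item[(M1)] $M(X)$ depends only on the law of $X$, it is non-decreasing in $X$, and $M(x)=x$ for constants $x$.
\item[(M2)] $M$ is concave on $\mathcal L$.
\item[(M3)] If the $X_n$ take values in one compact subset of $(0,\infty)$ and converge in law to $X$, then $M(X_n)\to M(X)$.
\end{itemize}
By (M1), we may apply $M$ on any probability space and to conditional laws. For a bounded $X\ge0$ we put $M(X)=\inf_{x>0}M(X+x)$. We call $M$ {\it homogeneous} if $M(\theta X)=\theta M(X)$ for all $\theta>0$ and $X\in\mathcal L$.

\begin{lema}\label{ce}
(a) $M(\theta X)/\theta$ is non-increasing in $\theta>0$.\\
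(b) $M(X+x)\ge M(X)+x$ for constants $x\ge0$.\\
(c) For every compact interval $I\subset(0,\infty)$ and $\eta>0$ there is $\delta>0$ such that, for $X,Y$ with values in $I$, the inequality $M(X)\le M(Y)-\eta$ implies $\PP(X<Y)\ge\delta$.
\end{lema}

\noindent{\bf Proof } The function $\theta\mapsto M(\theta X)$ is concave and positive, which gives (a). The function $x\mapsto M(X+x)-x$ is concave and non-negative on $[0,\infty)$, hence non-decreasing, which gives (b). The laws on $I$ form a compact space in the Prokhorov metric, so $M$ is uniformly continuous there. The distance between the laws of $X$ and $\max\{X,Y\}$ is at most $\PP(X<Y)$. If this probability is small enough, then $M(X)>M(\max\{X,Y\})-\eta\ge M(Y)-\eta$. $\Box$

\begin{lema}\label{sup}
If non-negative concave functions $h_n$ on $(0,y)$ converge pointwise to a finite function $h$, then $\sup h_n\to\sup h$.
\end{lema}

\noindent{\bf Proof } The convergence is locally uniform by Theorem 10.8 in \cite{rock}. For $0<\theta<1$ we have $h_n((1-\theta)k+\theta y/2)\ge(1-\theta)h_n(k)$. Hence the maximum of $h_n$ on $[\theta y/2,y-\theta y/2]$ is at least $(1-\theta)\sup h_n$. Let $n\to\infty$ and then $\theta\to0$. $\Box$

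\section{The model and recursive utility}\label{model}

The growth model consists of the following objects.
\begin{itemize}
\item[(i)] $(z_t)_{t\ge0}$ is a Markov chain on a Borel space $Z$, with transition probability $q$.
\item[(ii)] $(\xi_t)$ is an i.i.d.\ sequence in a Borel space $\Xi$, independent of $(z_t)$. We call it the {\it noise} and write $\omega=(z,\xi)$.
\item[(iii)] $f:(0,B]\times Z\times\Xi\to(0,B]$ is a Borel {\it production function}, where $B>0$.
\end{itemize}
In state $(y_t,z_t)\in S:=(0,B]\times Z$ the agent invests $k_t\in(0,y_t)$ and consumes $c_t=y_t-k_t$. The next output is $y_{t+1}=f(k_t,z_{t+1},\xi_{t+1})$. We use the following assumptions.
\begin{itemize}
\item[(F1)] Each $f(\cdot,\omega)$ is non-decreasing and differentiable. There is $\kappa>0$ such that $f(k,\omega)+\kappa k^2/2$ is concave in $k$ for all $\omega$.
\item[(F2)] $\inf_\omega f'(k,\omega)\to\infty$ as $k\to0$.
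\item[(F3)] There is $L\ge1$ such that $f(k,\omega)\le Lf(k/L,\tilde\omega)$ for all $k,\omega,\tilde\omega$.
\item[(F4)] For each $\underline k>0$ there is $\eta>0$ such that $\PP(f(k,z,\xi_1)\ge f(k,z,\xi_2)+\eta)\ge\eta$ for all $k\ge\underline k$ and $z\in Z$.
\end{itemize}

\begin{ex}\label{cd}
Let $f(k,z,\xi)=\xi A(z)k^\alpha+(1-\Delta)k$, where $0<\alpha<1$, $0<\Delta\le1$ and $0<\underline A\le\xi A(z)\le\overline A$. Take $B\ge(\overline A/\Delta)^{1/(1-\alpha)}$. Then (F1)--(F3) hold with $L=(\overline A/\underline A)^{1/(1-\alpha)}$. Condition (F4) holds unless $\xi_1$ is almost surely constant.
\end{ex}

A {\it policy} $\pi$ chooses $k_t$ as a Borel function of the history $h_t=(y_0,z_0,k_0,\dots,y_t,z_t)$. Put $U_0(\pi)=B$ and
$$U_{n+1}(\pi)(h_t)=W\big(c_t,M(U_n(\pi)(h_{t+1}))\big),$$
where $M$ acts on the conditional law given $h_t$. This sequence is non-increasing in $n$, and its limit $U(\pi)$ is the {\it recursive utility}. A policy is {\it optimal} if it maximises $U$ at every initial state. The Bellman operator is given by
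$$\mathcal Nv(k,z)=M\big(v(f(k,z',\xi_1),z')\big),\qquad \T v(y,z)=\sup_{0<k<y}W\big(y-k,\mathcal Nv(k,z)\big),$$
where $z'$ has law $q(\cdot|z)$ and is independent of $\xi_1$. We put $V=\lim_n\T^nB$ and $N=\mathcal NV$.

\begin{props}\label{p1}
Assume (F1)--(F3). Then $V=\T V$, and the supremum is attained at a unique point $g(y,z)\in(0,y)$. The function $g$ is the only optimal stationary policy, and $U(g)=V$. Both $g(y,z)$ and $y-g(y,z)$ are non-decreasing in $y$. There is $k_*>0$ such that $f(g(y,z),\omega)\ge\min\{y,k_*\}$ for all $y,z,\omega$.
\end{props}

\begin{rk}
In \cite{jn} the finite horizon recursion ends with $(1-\beta)^{1/p}c$. This convention gives the same value $V$, again attained by $g$. For $p>0$ it can only lower $U(\pi)$. It leaves $U(g)$ unchanged, because consumption under $g$ is bounded away from zero along each path and the proof of Theorem 5 in \cite{jn} applies, by Lemma \ref{ce}(a). For $p<0$ it can only raise $U(\pi)$. However, for any $\theta>1$, all values sufficiently far from the horizon are at most $\theta B$, so by Lemma \ref{ce}(a) the limit is at most $\theta U(\pi)$.
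\end{rk}

\section{The long-run behaviour of optimal paths}\label{main}

\subsection{The turnpike property and global stability}

Let $(y_t)$ and $(\bar y_t)$ be the outputs generated by $g$ from $(y_0,z_0)$ and $(\bar y_0,z_0)$ under the same shocks. A {\it stationary distribution} is an invariant probability of $(y_t,z_t)$ on $S$.

\begin{defn}
The model has the turnpike property if for every $\epsilon\in(0,B)$ there are $C>0$ and $\vartheta\in(0,1)$ such that
$$\E|\bar y_t-y_t|\le C\vartheta^t\quad\mbox{for all}\quad t\ge0,\ z_0\in Z,\ y_0,\bar y_0\in[\epsilon,B].$$
It has a poverty trap if there are $z_0,y_0,\bar y_0$ and $\eta>0$ such that almost surely $\bar y_t-y_t\ge\eta$ for all $t$.
\end{defn}

\begin{them}\label{t1}
Assume (M1)--(M3) and (F1)--(F4). The model has the turnpike property in each of the following cases:\\
(i) $M$ is homogeneous;\\
(ii) $Z$ is a single point, so that all shocks are i.i.d.;\\
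(iii) $0<p<1$ and $X\mapsto M(X^{1/p})^p$ is concave.
\end{them}

The conclusion of Brock and Mirman is a consequence of this property.

\begin{props}\label{p2}
Assume (F1)--(F3) and the turnpike property. Then $|\bar y_t-y_t|\to0$ geometrically fast almost surely. For each invariant probability $\varpi$ of $q$ there is exactly one stationary distribution $\Pi$ with marginal $\varpi$ on $Z$. If the law of $z_t$ converges to $\varpi$ in total variation, then the law of $(y_t,z_t)$ converges weakly to $\Pi$ for every $y_0\in(0,B]$.
\end{props}

The next result does not require any noise.

\begin{them}\label{t2}
Assume (M1)--(M3) and (F1)--(F3), and let $M$ be homogeneous.\\
(a) For all initial states, $\liminf_t|\bar y_t-y_t|=0$ almost surely. In particular, there is no poverty trap.\\
(b) Let $Z$ be finite, let $q$ be irreducible and fix $z^\circ\in Z$. If the turnpike property fails, then there is $k^\circ>0$ such that an optimal path which invests $k^\circ$ at $z^\circ$ almost surely invests exactly $k^\circ$ at every later visit to $z^\circ$.
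\end{them}

These three results are proved in Appendix B.

\subsection{Poverty traps and necessity of homogeneity}

\begin{them}\label{t3}
Fix $\beta\in(0,1)$ and assume (M1)--(M3). Suppose that either\\
(i) $p\le0$ and $M$ is not homogeneous, or\\
(ii) $p<1$ and $M=M_r$ for some $r<0$.\\
Then there are a finite irreducible chain $(Z,q)$, a function $A:Z\to(0,\infty)$ and numbers $\alpha_0,\delta_0\in(0,1)$ with the following property. For every $\alpha\in(\alpha_0,1)$ and every law of the noise on $\Xi=[1-\delta_0,1+\delta_0]$, the model
\begin{equation}\label{cobb}
f(k,z,\xi)=\xi A(z)k^\alpha,\qquad B=(2\max A)^{1/(1-\alpha)},
\end{equation}
has a poverty trap and at least two stationary distributions. In case (ii) the chain can be taken aperiodic with four states.
\end{them}

The proof is in Appendices C and D. We can now state the characterisation.

\begin{them}\label{t4}
Fix $\beta\in(0,1)$ and $p\le0$, and assume (M1)--(M3). The following are equivalent:\\
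(a) $M$ is homogeneous;\\
(b) every model satisfying (F1)--(F4) has the turnpike property;\\
(c) every model of the form (\ref{cobb}) satisfying (F1)--(F4), with a finite irreducible chain, has a unique stationary distribution.\\
For each $p\in(0,1)$ there is an $M$ satisfying (M1)--(M3), (b) and (c), but not (a).
\end{them}

\noindent{\bf Proof } Theorem \ref{t1}(i) gives (a)$\Rightarrow$(b), and Proposition \ref{p2} gives (b)$\Rightarrow$(c). Theorem \ref{t3}(i), with non-constant noise, gives (c)$\Rightarrow$(a).

For $0<p<1$ take $M(X)=M_r(X^p)^{1/p}$. It satisfies (M1) and (M3) and is not homogeneous. By the variational formula for the entropic risk measure \cite{fs},
$$M(X)=\inf_Q\big(\E_QX^p+H(Q)/|r|\big)^{1/p},$$
where $Q$ runs over probabilities with finite relative entropy $H(Q)\ge0$. Each function under the infimum is a multiple of a power mean of order $p$ of $X$ and a constant, so it is concave in $X$. Thus (M2) holds and Theorem \ref{t1}(iii) applies. $\Box$

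\section{Applications to particular certainty equivalents}\label{appl}

{\it Epstein--Zin preferences. } The power mean $(\E X^{1-\gamma})^{1/(1-\gamma)}$, read as the geometric mean for $\gamma=1$, is homogeneous and satisfies (M1)--(M3) for every risk aversion $\gamma\ge0$. Hence Example \ref{cd} with non-constant noise has the turnpike property for all $\gamma\ge0$, $p<1$, $\beta\in(0,1)$ and all $q$. Power means are the only homogeneous quasi-arithmetic means (Theorem 84 in \cite{hlp}). For $p\le0$, Theorem \ref{t4} therefore singles out Epstein--Zin preferences among all those with a concave quasi-arithmetic certainty equivalent.\\

\noindent{\it Weil preferences. } Under (F1)--(F4) they have the turnpike property when the shocks are i.i.d. For a trap, let $(j_t)$ be i.i.d.\ and uniform on $\{1,2\}$, and put
$$z_t=(j_{t-1},j_t),\qquad A(i,j)=\frac{j^{1-p}+\tau j}{i^{1-p}}.$$
The proof of Theorem \ref{t3} shows that this chain works for every $\tau>(1-\beta)/\beta$ sufficiently close to $(1-\beta)/\beta$.\\

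\noindent{\it Tail means. } The average of $X$ over its worst outcomes of a given positive probability is homogeneous and satisfies (M1)--(M3), see \cite{fs}. Theorems \ref{t1} and \ref{t2} thus cover recursive average value at risk, which is neither smooth nor quasi-arithmetic.

\section{Comments on the assumptions}\label{comm}

Since $Z$ is any Borel space, $z_t$ may record the date and the whole past of an exogenous process. Theorem \ref{t1}(i) therefore covers non-stationary and history-dependent shocks. Unbounded shocks are not covered. Condition (F3) serves to keep capital away from zero. Condition (F4) is used once, to reverse the order of two paths that are already close.

Concavity of $M$ makes the value function concave, and we make no claim without it. For $0<p<1$ we give sufficient conditions and a counterexample, but not a full description of the stable certainty equivalents. The economies in Theorem \ref{t3} have $\alpha$ close to one and specially chosen chains. We do not claim that traps occur at the usual calibrations.

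\section{Concluding remarks}\label{concl}

The positive results in cases (i) and (ii) rest on one observation. The ratio of current utility to the certainty equivalent of next period's utility is strictly increasing in current output. Thus a richer economy has slower risk-adjusted growth of utility. If $M$ is homogeneous, the ratio of the utilities of two economies must then fall with positive probability.

If $M$ is only subhomogeneous, the slower growth may merely reflect a larger relative risk premium, and the two economies need not approach each other. The inequality that gives uniqueness of the value in \cite{jn} thus points in the wrong direction for stability. Multiple steady states are known to arise from non-additive time preference in deterministic models \cite{bk,iwai}. In our setting, preferences over deterministic streams are time-additive, so the traps come entirely from the attitude to risk.

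\section{Appendix}

Appendix A studies the Bellman equation. Appendix B proves the stability results. Appendix C analyses an auxiliary problem with a linear technology, and Appendix D passes from it to the Cobb--Douglas model. Subscripts $+$ and $-$ denote right and left derivatives in the first variable.

\subsection{Appendix A}

Assume (F1)--(F3). Put $F(k)=\inf_\omega f(k,\omega)$ and $D(k)=\inf_\omega f'(k,\omega)$. Then $F$ is concave, $D$ is non-increasing, and $f(k,\omega)\le LF(k)$ by (F3). Fix $k_*\in(0,B/2)$ with
\begin{equation}\label{kstar}
D(2k_*)\ge\max\{2,(2L^2)^\rho/\beta\}.
\end{equation}
Since $f(k,\omega)\ge kf'(k,\omega)$, we have $F(k)\ge2\min\{k,k_*\}$.

\begin{lema}\label{val}
The functions $V$ and $N$ are Borel, and they are concave and non-decreasing in the first variable. Moreover, $V=\T V$ and:\\
(a) $V(y,z)\ge\min\{y/2,k_*\}$ and $N(k,z)\ge\min\{k,k_*\}$;\\
(b) $N(k,z)\le LV(f(k,z',\xi),z')$ for all $k,z,z',\xi$;\\
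(c) for some $\lambda>0$, the function $V(y,z)-\lambda y$ is non-decreasing in $y$ and $N(k,z)+\lambda\kappa k^2/2$ is concave in $k$;\\
(d) $N'_+(k,z)\ge(1-\beta)D(2k)\big(N(k,z)/(L^2F(k))\big)^\rho$ for $k\le k_*$.
\end{lema}

\noindent{\bf Proof } Let $v$ be Borel, concave and non-decreasing in $y$, with $\min\{y/2,k_*\}\le v\le B$. Then $\mathcal Nv$ is concave and non-decreasing by (M1)--(M2), it is Borel by (M3), and $\mathcal Nv\ge\min\{k,k_*\}$. Hence $\T v$ is concave and non-decreasing. It is Borel, being a supremum over rational values of $k/y$. The choice $k=\min\{y/2,k_*\}$ shows that $\T v$ obeys the same bounds as $v$. Thus $\T^nB$ decreases to a function $V$ with these properties, which proves (a). The equality $V=\T V$ follows from (M3) and Lemma \ref{sup}.

(b) Suppose that $v(y,z)\le Lv(y/L,\tilde z)$ for all $y,z,\tilde z$. By (F3),
\begin{equation}\label{comp}
v(f(k,z,\xi),z)\le Lv(f(k/L,\tilde z,\tilde\xi),\tilde z)\quad\mbox{for all }k,z,\xi,\tilde z,\tilde\xi.
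\end{equation}
Hence $\mathcal Nv(k,z)\le L\mathcal Nv(k/L,\tilde z)$. Since $W$ is homogeneous, $\T v$ inherits the supposed inequality. The constant $B$ satisfies it, so $V$ does too. Now (b) follows from (\ref{comp}) with $v=V$ and the monotonicity of $f$.

(c) For $k<y<\bar y$ and $v=N(k,z)$, concavity of $W$ and (\ref{dW}) give
$$W(\bar y-k,v)-W(y-k,v)\ge(1-\beta)\big(W(y-k,v)/\bar y\big)^\rho(\bar y-y).$$
Taking a maximising sequence for $V(y,z)$, we obtain
\begin{equation}\label{slope}
V(\bar y,z)-V(y,z)\ge(1-\beta)\big(V(y,z)/\bar y\big)^\rho(\bar y-y).
\end{equation}
By (a), $V'_+\ge\lambda:=(1-\beta)(k_*/B)^\rho$. At the point $(1-\theta)k+\theta\bar k$, the function $f(\cdot,\omega)$ exceeds its chord by at least $e=\kappa\theta(1-\theta)(\bar k-k)^2/2$. So $V(f(\cdot,z',\xi),z')$ exceeds its chord by at least $\lambda e$. By Lemma \ref{ce}(b) and (M2), the same is true of $N(\cdot,z)$.

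(d) Let $k<\bar k\le2k$. By (\ref{slope}) and (b), the increment of $V(f(\cdot,z',\xi),z')$ between $k$ and $\bar k$ is at least
$$(1-\beta)\big(N(k,z)/(L^2F(\bar k))\big)^\rho D(2k)(\bar k-k).$$
By Lemma \ref{ce}(b), this number also bounds $N(\bar k,z)-N(k,z)$ from below. Let $\bar k\downarrow k$. $\Box$\\

\noindent{\bf Proof of Proposition \ref{p1} } Fix $(y,z)$. The function $h(k)=W(c,N(k,z))$, with $c=y-k$, is concave and
\begin{equation}\label{dh}
h'_\pm=h^\rho\big[\beta N^{-\rho}N'_\pm-(1-\beta)c^{-\rho}\big].
\end{equation}
This is negative for $k$ near $y$. By Lemma \ref{val}(d),
\begin{equation}\label{up}
h'_+(k)>0\quad\mbox{if}\quad k\le k_*\ \mbox{ and }\ c>L^2F(k)(\beta D(2k))^{-1/\rho}.
\end{equation}
The last bound tends to zero with $k$. Hence $h$ has an interior maximiser, and every maximiser satisfies
\begin{equation}\label{foc}
\mu:=\frac{1-\beta}{\beta}\left(\frac{N(k,z)}{c}\right)^\rho\in[N'_+(k,z),N'_-(k,z)].
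\end{equation}
If $(k,c,\mu)$ and $(\bar k,\bar c,\bar\mu)$ satisfy (\ref{foc}) and $k<\bar k$, then $\mu>\bar\mu$ by Lemma \ref{val}(c), and so $c<\bar c$. This gives uniqueness of the maximiser and both monotonicity claims. In particular, $g(\cdot,z)$ is $1$-Lipschitz. The function $g$ is Borel, because it is determined by comparing the values of $h$ at rational multiples of $y$.

If $k=g(y,z)\le k_*$, then (\ref{kstar}) and (\ref{up}) give $c\le F(k)/2$. Also $k\le F(k)/2$, so $y\le F(k)$. If $k>k_*$, then $F(k)\ge k_*$. This proves the last claim.

By induction, $U_n(\pi)\le\T^nB$ for every $\pi$, and $U_n(g)\ge V$. Hence $g$ is optimal and $U(g)=V$. For any optimal stationary policy, $U_n$ decreases to $V$. By (M3), that policy attains the supremum in $V=\T V$, so it equals $g$. $\Box$\\

From now on fix $\epsilon\in(0,k_*]$. Optimal paths that start in $[\epsilon,B]$ stay there. By (\ref{up}), there is $\underline k>0$ such that $g\ge\underline k$ on $[\epsilon,B]\times Z$. Put $\Lambda=B/\underline k$. Each $f(\cdot,\omega)$ is $\Lambda$-Lipschitz on $[\underline k,B]$. Hence the one-step maps $y\mapsto f(g(y,z),\omega)$ are non-decreasing and $\Lambda$-Lipschitz on $[\epsilon,B]$. Define
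$$R(y,z)=\frac{V(y,z)}{N(g(y,z),z)}.$$

\begin{lema}\label{key}
There is $\Gamma>0$ such that $\ln R(\bar y,z)-\ln R(y,z)\ge\Gamma(\bar y-y)$ whenever $\epsilon\le y\le\bar y\le B$ and $z\in Z$.
\end{lema}

\noindent{\bf Proof } Let $(k,c,N,\mu)$ and $(\bar k,\bar c,\bar N,\bar\mu)$ be the quantities in (\ref{foc}) at $y$ and $\bar y$. We have $\min\{\underline k,k_*\}\le N\le B$ and $\mu\le N/k\le\Lambda$. Since $c\le B$, formula (\ref{foc}) also bounds $\mu$ from below. Thus $N,\bar N,\mu,\bar\mu$ lie in a fixed compact subinterval of $(0,\infty)$.

We have $\mu-\bar\mu\ge\lambda\kappa(\bar k-k)$. This follows from Lemma \ref{val}(c) if $k<\bar k$, and from $c\le\bar c$ if $k=\bar k$. Moreover, $0\le\bar N-N\le\Lambda(\bar k-k)$, and $c$ is a smooth function of $(N,\mu)$ by (\ref{foc}). Hence
$$\bar y-y=(\bar k-k)+(\bar c-c)\le C(\mu-\bar\mu)$$
for a constant $C$ independent of $y,\bar y,z$. Finally, homogeneity of $W$ gives
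$$R(y,z)=W(c/N,1)=W\Big(\big((1-\beta)/(\beta\mu)\big)^{1/\rho},1\Big).$$
The logarithm of the right-hand side has a continuous, strictly negative derivative in $\mu$. The assertion follows. $\Box$

\subsection{Appendix B}

\begin{lema}\label{near}
Assume (F1)--(F3) and one of the cases (i)--(iii) of Theorem \ref{t1}. In case (ii) drive the two paths by independent copies of the noise, and otherwise by the same shocks. For each $\eta>0$ there are $n\in\mathbb N$ and $\delta>0$ such that
$$\PP(\bar y_t\le y_t+\eta\ \mbox{ for some }t\le n)\ge\delta$$
for all $z_0\in Z$ and $\epsilon\le y_0\le\bar y_0\le B$.
\end{lema}

\noindent{\bf Proof } The constants below do not depend on the current states. One-step probabilities and certainty equivalents are conditional on the past.

\underline{Case (i).} Put $V_t=V(y_t,z_t)$ and $\bar V_t=V(\bar y_t,z_t)$. Both lie in $[\epsilon/2,B]$, so $Q_t:=\bar V_t/V_t\in[1,2B/\epsilon]$. If $\bar y_t-y_t>\eta$, then by Lemma \ref{key}
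$$\frac{M(\bar V_{t+1})}{M(V_{t+1})}=Q_t\,\frac{R(y_t,z_t)}{R(\bar y_t,z_t)}\le Q_te^{-\Gamma\eta}.$$
Let $Y=Q_te^{-\Gamma\eta/2}V_{t+1}$. By homogeneity,
$$M(Y)-M(\bar V_{t+1})\ge\big(e^{-\Gamma\eta/2}-e^{-\Gamma\eta}\big)\epsilon/2.$$
By Lemma \ref{ce}(c), we have $Q_{t+1}<Q_te^{-\Gamma\eta/2}$ with probability at least some $\delta_1>0$. Choose $n$ with $e^{n\Gamma\eta/2}>2B/\epsilon$. Such a fall cannot occur $n$ times in a row, so the assertion holds with $\delta=\delta_1^n$.

\underline{Case (ii).} We drop $z$. Since $[\epsilon,B]$ is invariant, $R(\epsilon)\le1\le R(B)$. By continuity, $R(y^*)=1$ for some $y^*\in[\epsilon,B]$. If $y_t\ge y^*+\eta/2$, then $M(V(y_{t+1}))\le V(y_t)e^{-\Gamma\eta/2}$. Lemma \ref{ce}(c), with a constant $Y$, gives
$$\PP\big(V(y_{t+1})<V(y_t)e^{-\Gamma\eta/4}\big)\ge\delta_1>0.$$
If $y_t<y^*+\eta/2$, then $\PP(y_{t+1}<y^*+\eta/2)\ge\delta_1$. This is trivial when $y^*+\eta/2>B$, and otherwise it follows by comparison with the path from $y^*+\eta/2$. Hence, for every sufficiently large $n$, $\PP(y_n<y^*+\eta/2)\ge\delta_1^n$ from any initial point in $[\epsilon,B]$. In the same way, $\PP(y_n>y^*-\eta/2)\ge\delta_2^n$ for some $\delta_2>0$. Apply the first bound to $(\bar y_t)$ and the second to $(y_t)$, and use independence.

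\underline{Case (iii).} The functional $\widetilde M(X)=M(X^{1/p})^p$ satisfies (M1)--(M3). For $\chi>1$ and $0\le\theta\le1$ put
$$\varphi_\chi(\theta)=\frac{(1+(\chi-1)\theta)^p-1}{\chi^p-1},\qquad\varphi_1(\theta)=\theta.$$
These functions are concave in $\theta$ and smooth in $(\chi,\theta)$, and $\varphi_\chi'(0)/\varphi_\chi'(1)=\chi^\rho$. They are non-decreasing in $\chi$, because $-\varphi_\chi''/\varphi_\chi'$ is.

Rescale a strictly increasing concave function on a compact interval affinely, so that it maps $[0,1]$ onto itself. Call its {\it index} the largest $\chi\ge1$ for which the rescaled function dominates $\varphi_\chi$. If the index is at least $\chi$, then the ratio of the slopes at the two ends is at least $\chi^\rho$. Let $\chi_t$ be the index of $V(\cdot,z_t)^p$ on $[y_t,\bar y_t]$. The slopes of $V^p$ on $[\epsilon,B]$ lie between $pB^{p-1}\lambda$ and $B^p/\epsilon$, so $\chi_t\le\bar\chi$ for a constant $\bar\chi$.

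Suppose that $\bar k_t-k_t>\eta/\Lambda$, and let $G$ be the rescaled version of $N(\cdot,z_t)^p$ on $[k_t,\bar k_t]$. We first note that
\begin{equation}\label{idx}
G\ge\varphi_\chi\quad\mbox{implies}\quad\chi_t\ge\chi.
\end{equation}
Indeed, the bound on the ratio of slopes and (\ref{foc}) give $\bar c_t/c_t\ge\chi$. So $c^p$ has index at least $\chi$ on $[c_t,\bar c_t]$. Along the segment joining the two optimal decisions, $V^p\ge(1-\beta)c^p+\beta N^p$, with equality at both ends. This proves (\ref{idx}).

Next, fix $\chi$ and $\theta$, and put
$$X=V\big((1-\theta)y_{t+1}+\theta\bar y_{t+1},z_{t+1}\big)^p,\qquad Y=(1-\varphi_\chi(\theta))V_{t+1}^p+\varphi_\chi(\theta)\bar V_{t+1}^p.$$
Then $X\ge Y$ on the event $\{\chi_{t+1}\ge\chi\}$. As in Lemma \ref{val}(c), the value of $N^p$ at $(1-\theta)k_t+\theta\bar k_t$ exceeds $\widetilde M(X)$ by at least a fixed positive multiple of $\theta(1-\theta)$. By the same lemma, the increment of $N^p$ on $[k_t,\bar k_t]$ lies between two positive constants. Concavity of $\widetilde M$ and Lemma \ref{ce}(c) now give a constant $b>0$ with the following property. For each $\eta'>0$ there is $\delta_1>0$ such that
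\begin{equation}\label{idx2}
\PP(\chi_{t+1}<\chi)<\delta_1\quad\mbox{implies}\quad G(\theta)\ge\varphi_\chi(\theta)+4b\theta(1-\theta)-\eta'\ \mbox{ for all }\theta.
\end{equation}

Choose $e>0$ and $\theta_0\in(0,1/2)$ such that, for all $\chi\le\bar\chi$, the function $\varphi=\varphi_{\chi+2e}$ satisfies $\varphi\le\varphi_\chi+b\theta(1-\theta)$ and $\theta_0\max|\varphi''|\le b$. Take $\eta'=b\theta_0(1-\theta_0)$. The conclusion of (\ref{idx2}) then gives $G\ge\varphi+2b\theta(1-\theta)$ on $[\theta_0,1-\theta_0]$. For $\theta\le\theta_0$, concavity gives
$$G(\theta)\ge\theta\big(\varphi(\theta_0)/\theta_0+b\big)\ge\theta\varphi'(0)\ge\varphi(\theta),$$
and the interval $[1-\theta_0,1]$ is treated symmetrically. By (\ref{idx}), we get $\chi_t\ge\chi+2e$. This is false for $\chi=\max\{1,\chi_t-e\}$. Hence $\PP(\chi_{t+1}<\chi_t-e)\ge\delta_1$.

As in case (i), within a bounded time and with probability bounded below we reach $\bar k_t-k_t\le\eta/\Lambda$. Then $\bar y_{t+1}-y_{t+1}\le\eta$. $\Box$\\

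\noindent{\bf Proof of Theorem \ref{t1} } It suffices to consider $\epsilon\le k_*$ and $y_0\le\bar y_0$. Let $\eta_1$ be given by (F4) for $\underline k$. Put $\eta=\eta_1/\Lambda$ and take $n,\delta$ from Lemma \ref{near}.

Let $(\tilde\xi_t)$ be an independent copy of the noise. We construct a path $(\tilde y_t)$ from $\bar y_0$ that uses the same chain $(z_t)$. At each date it uses either $\xi_{t+1}$ or $\tilde\xi_{t+1}$, and the choice depends only on the past. Any such path has the same law as $(\bar y_t)$. Let $T$ be the first time at which $\tilde y_t\le y_t$.

Before $T$ we make repeated attempts. In each attempt the paths are driven as in Lemma \ref{near} for at most $n$ periods, until $\tilde y_t\le y_t+\eta$. If this happens and still $\tilde y_t>y_t$, we use $\tilde\xi_{t+1}$ for one period. Then
$$\tilde y_{t+1}\le f(k_t,z_{t+1},\tilde\xi_{t+1})+\eta_1,$$
so $\tilde y_{t+1}\le y_{t+1}$ with conditional probability at least $\eta_1$. Therefore $\PP(T>j(n+1))\le(1-\delta\eta_1)^j$ for all $j$. From time $T$ on we use common noise, which preserves the order $\tilde y_t\le y_t$. Since $\bar y_t\ge y_t$,
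$$\E|\bar y_t-y_t|=\E\tilde y_t-\E y_t\le B\,\PP(T>t).\qquad\Box$$

\noindent{\bf Proof of Proposition \ref{p2} } The first claim follows from Markov's inequality and the Borel--Cantelli lemma. Let $(z_t,\xi_t)_{t\in\mathbb Z}$ be stationary, with $z_0$ of law $\varpi$. The path started from $B$ at time $-n$ decreases, as $n\to\infty$, to a limit $y_t^*\ge k_*$. This limit is stationary and depends only on the shocks up to time $t$. By continuity, it obeys the optimal law of motion. So the law $\Pi$ of $(y_0^*,z_0)$ is a stationary distribution. It is the weak limit of the laws of $(y_t,z_t)$ when $y_0=B$ and $z_0$ has law $\varpi$.

Any other path merges almost surely with the path started from $B$. Hence every initial law with marginal $\varpi$ leads to the same limit, which proves uniqueness. For the last claim, restart a second path from $B$ at time $s$. It merges with the given path. Its laws are within total variation distance $\|{\rm law}(z_s)-\varpi\|$ of a sequence converging weakly to $\Pi$. Let $s\to\infty$. $\Box$\\

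\noindent{\bf Proof of Theorem \ref{t2} } Part (a) follows by applying Lemma \ref{near} to consecutive blocks of time, for each rational $\eta>0$.

(b) Let $I=[\ell_0,h_0]=[g(\epsilon,z^\circ),g(B,z^\circ)]$. Investment at one visit to $z^\circ$ is carried into investment at the next visit by i.i.d.\ continuous non-decreasing random maps $G_1,G_2,\dots$ of $I$. Write $G^n=G_n\circ\dots\circ G_1$. The numbers $\ell_n={\rm ess\,sup}\,G^n(\ell_0)$ increase to a limit $\ell$, and the numbers $h_n={\rm ess\,inf}\,G^n(h_0)$ decrease to a limit $h$. By independence and continuity, $G_1(\ell_n)\le\ell_{n+1}$ and $G_1(h_n)\ge h_{n+1}$ almost surely. So $G_1(\ell)\le\ell$ and $G_1(h)\ge h$. If $\ell=h$ for some $\epsilon$, then $k^\circ=\ell$ has the stated property.

The case $\ell<h$ is impossible. The paths from $(\epsilon,z^\circ)$ and $(B,z^\circ)$ would differ by at least $h-\ell$ at every visit to $z^\circ$. By (a), they come arbitrarily close. With positive probability $z^\circ$ is then visited within $|Z|$ periods, during which the gap grows by a factor of at most $\Lambda^{|Z|}$.

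It remains to prove the turnpike estimate when $\ell>h$. For some $n$, both events $G^n(\ell_0)\ge(\ell+h)/2$ and $G^n(h_0)\le(\ell+h)/2$ have positive probability. Use independent maps until the order reverses, as in the proof of Theorem \ref{t1}. This gives $\E D_n\le C\vartheta^n$ for some $\vartheta<1$, where $D_n=G^n(h_0)-G^n(\ell_0)$.

Choose $e>0$ so small that the probability of completing fewer than $et$ excursions from $z^\circ$ before time $t$ decays geometrically. Choose $e'\in(0,1)$ with $\Lambda^{e'}\vartheta^e<1$. The probability of no visit to $z^\circ$ in $[t-e't,t)$ also decays geometrically. Outside these two events, $|\bar y_t-y_t|\le\Lambda^{e't}\sum_{n\ge et}D_n$. Taking expectations completes the proof. $\Box$

\subsection{Appendix C}

For $n\in\mathbb N$ let $\widehat W$ be the aggregator (\ref{ces}) with discount factor $\hat\beta=\beta^n$. Let $J$ be a finite set with positive probabilities $P_j$. We regard $M$ as a concave function on $(0,\infty)^J$. Its superdifferential $\partial M(Y)$ is non-empty and compact. The function $M$ is locally Lipschitz, and its derivative at $Y$ in a direction $h$ is $\min_{m\in\partial M(Y)}m\cdot h$ (Theorems 10.4 and 23.4 in \cite{rock}). Each $m\in\partial M(Y)$ satisfies
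\begin{equation}\label{m}
m\ge0,\qquad m\ne0,\qquad m\cdot Y\le M(Y).
\end{equation}
These follow from (M1), Lemma \ref{ce}(b), and the supergradient inequality at $\theta Y$ with $\theta\to0$.

Fix $w\in(0,\infty)^J$. For each $s>0$ there is a unique $\nu(s)>0$ such that
$$M(sX(s))=s,\quad\mbox{where}\quad X_j(s)=\widehat W(\nu(s)w_j,1).$$
Indeed, the left-hand side is continuous in $\nu$ and, by Lemma \ref{ce}(b), strictly increasing. It crosses $s$ in the interval $[1/\max w,1/\min w]$. By Lemma \ref{ce}(a), $\nu(s)$ is non-decreasing in $s$. Put $\zeta(s)=(1-\hat\beta)\nu(s)^p/\hat\beta$ and $u_j(s)=\hat\beta X_j(s)^\rho$. Then
\begin{equation}\label{Xu}
X_j(s)=u_j(s)\big(1+\zeta(s)w_j^p\big).
\end{equation}
For $\tau>0$ and $m\in\partial M(sX(s))$ define
$$\Theta(s,m,\tau)=\sum_jm_ju_j(s)(1+\tau w_j^p).$$
In the linear problem below, $\Theta$ is the discounted marginal return to saving for an agent who keeps capital constant and has continuation utility $s$.

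\begin{lema}\label{two}
Under either hypothesis of Theorem \ref{t3}, there are $n,J,P,w,\tau$ and $s_1<s_2$ such that
$$\Theta(s_1,m,\tau)<1\ \mbox{ for all }m\in\partial M(s_1X(s_1)),\qquad\Theta(s_2,m,\tau)>1\ \mbox{ for all }m\in\partial M(s_2X(s_2)).$$
We can take $n=1$ if $p=0$. In case (ii) we can take $n=1$ and $|J|=2$.
\end{lema}

\noindent{\bf Proof } For any $n$ and $w$, the functions $\nu(s)$ and $\zeta(s)$ have positive finite limits as $s\to\infty$. Denote the second by $\zeta_\infty$. Put $\theta_s=\nu(s)/\nu(2s)$, so that $\theta_s\le1$ and $\theta_s\to1$. Since $X(s)\ge\theta_sX(2s)$, Lemma \ref{ce}(a) gives $M(2sX(s))\ge2s\theta_s$. Hence every $m\in\partial M(sX(s))$ satisfies
$$m\cdot X(s)\ge\frac{M(2sX(s))-s}{s}\ge2\theta_s-1.$$
By (\ref{Xu}), for each $\tau>\zeta_\infty$ the second required inequality holds for all large $s_2$. It therefore suffices to find $s_1$ with
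\begin{equation}\label{enough}
\Theta(s_1,m,\zeta_\infty)<1\quad\mbox{for all }m\in\partial M(s_1X(s_1)).
\end{equation}
By compactness, we can then take $\tau$ slightly larger than $\zeta_\infty$.

\underline{Case (i).} By (M3) and Lemma \ref{ce}(a), there are a finitely valued $Y$ and $\theta\in(0,1)$ with $M(\theta Y)>\theta M(Y)$. Let $J$ and $P$ describe its law. For $m\in\partial M(Y)$ we have $M(\theta Y)\le M(Y)-(1-\theta)m\cdot Y$, and so $m\cdot Y<M(Y)$. Put $s_1=M(Y)$.

The function $\widehat W(\cdot,1)$ maps $(0,\infty)$ onto $(0,\infty)$ if $p=0$, and onto $(0,\beta^{n/p})$ if $p<0$. Taking $n=1$ or $n$ large, respectively, we can choose $w$ with $\widehat W(w_j,1)=Y_j/s_1$. Then $s_1X(s_1)=Y$. Since $p\le0$, we have $\zeta_\infty\le\zeta(s_1)$. By (\ref{Xu}), $\Theta(s_1,m,\zeta_\infty)\le m\cdot X(s_1)<1$.

\underline{Case (ii).} Take $n=1$, $J=\{1,2\}$, $P_j=1/2$ and $w_j=j$. Since $0\le M_r(Y)-\min Y\le(\ln2)/|r|$, we have $X_1(s)\to1$. Hence $\nu(s)\to1$, $\zeta_\infty=(1-\beta)/\beta$ and $X_2(s)\to W(2,1)>1$. The only supergradient is given by $m_j=\frac12e^{rs(X_j(s)-1)}$, and $m_1+m_2=1$. So $m_2$ tends to zero exponentially fast, and $|r|s(1-X_1(s))\to\ln2$. Therefore
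$$\Theta(s,m,\zeta_\infty)=m_1X_1(s)^\rho+O(m_2)=1-\frac{\rho\ln2}{|r|s}+o(1/s),$$
and (\ref{enough}) holds for large $s_1$. $\Box$\\

With the data of Lemma \ref{two}, put
$$b_j=w_j^\rho,\qquad a_j=b_j+\tau w_j,\qquad x_i=\nu(s_i)s_i/\tau\quad(i=1,2).$$
Then $x_1<x_2$.

\begin{lema}\label{lin}
Let $\widehat N:(0,\infty)\to(0,\infty)$ be concave and non-decreasing. Put
$$H_j(x,x')=\widehat W\big(a_jx-b_jx',\widehat N(x')\big),\qquad0<x'<a_jx/b_j,$$
and suppose that
\begin{equation}\label{linb}
\widehat N(x)=M\Big(\big(\sup_{x'}H_j(x,x')\big)_{j\in J}\Big)\quad\mbox{for all }x>0.
\end{equation}
Then, for every $j$, the left derivative of $H_j(x_1,\cdot)$ at $x_1$ is negative, and the right derivative of $H_j(x_2,\cdot)$ at $x_2$ is positive.
\end{lema}

\noindent{\bf Proof } Fix $i\in\{1,2\}$ and write $s,\nu,X,u$ for the quantities at $s_i$. Put
$$\mu=\frac{1-\hat\beta}{\hat\beta\nu^\rho},\qquad d_j=u_ja_j/b_j,\qquad\ell(x)=s+\mu(x-x_i).$$
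For $m\in\partial M(sX)$ we have $m\cdot d=\Theta(s,m,\tau)$. Also $m\cdot u<1$, by (\ref{m}) and (\ref{Xu}). We begin with four observations.

First, at $x=x'=x_i$ consumption equals $\nu sw_j$. As in (\ref{dh}), the one-sided derivatives of $H_j(x_i,\cdot)$ at $x_i$ have the signs of
\begin{equation}\label{sign}
\widehat N'_\pm(x_i)-\mu\big(\widehat N(x_i)/s\big)^\rho.
\end{equation}
These signs do not depend on $j$, which is the reason for our choice of $b_j$.

Second, $\widehat N(x_i)\ge s$. Otherwise $\widehat N(x_i)=\theta s$ with $\theta<1$, and $H_j(x_i,x_i)>\theta sX_j$ for all $j$. Then (\ref{linb}) and Lemma \ref{ce} give $\widehat N(x_i)>M(\theta sX)\ge\theta s$, a contradiction.

Third, if $\widehat N(x_i)=s$, then $H_j(x,x_i)=sX_j+\mu d_j(x-x_i)+o(|x-x_i|)$. Choosing $x'=x_i$ in (\ref{linb}) and using the formula for directional derivatives, we get
\begin{equation}\label{env}
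\mu\min_mm\cdot d\le\widehat N'_+(x_i)\le\widehat N'_-(x_i)\le\mu\max_mm\cdot d.
\end{equation}

Fourth, $\widehat W$ lies below its tangent plane at $(\nu w_j,1)$, that is, $\widehat W(c,v)\le u_j(\mu c/b_j+v)$. Since $\mu\tau x_i=\zeta(s)s$, formula (\ref{Xu}) gives
\begin{equation}\label{tan}
\widehat W(a_jx-b_jx',v)\le sX_j+\mu d_j(x-x_i)+u_j\big(v-\ell(x')\big).
\end{equation}

\underline{Case $i=1$.} Suppose that the left derivative in question is non-negative for one $j$, and hence for all $j$. Raising $x$ raises consumption, so by (\ref{dh}) the left derivative of $H_j(x,\cdot)$ at $x_1$ is non-negative for all $x\ge x_1$. For such $x$, the suprema in (\ref{linb}) may be restricted to $x'\ge x_1$. Put
$$e=\sup_{x\ge x_1}\frac{(\widehat N(x)-\ell(x))^+}{x},$$
which is finite by concavity. Since $u_jx'\le d_jx$, inequality (\ref{tan}) and the supergradient inequality give, for $x\ge x_1$,
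$$\widehat N(x)\le s+(m\cdot d)\big(\mu(x-x_1)+ex\big)\le\ell(x)+(m\cdot d)ex.$$
As $m\cdot d<1$, we get $e=0$. So $\widehat N(x_1)=s$, and (\ref{env}) gives $\widehat N'_-(x_1)<\mu$. By (\ref{sign}), this contradicts our supposition.

\underline{Case $i=2$.} Suppose that the right derivative in question is non-positive. For $x\le x_2$, the suprema in (\ref{linb}) may then be restricted to $x'\le x_2$. Put $e=\sup_{x\le x_2}(\widehat N(x)-\ell(x))^+<\infty$. Since $m\cdot d>1$, inequality (\ref{tan}) gives, for $x\le x_2$,
$$\widehat N(x)\le s+(m\cdot d)\mu(x-x_2)+(m\cdot u)e\le\ell(x)+(m\cdot u)e.$$
Hence $e=0$ and $\widehat N(x_2)=s$. Now (\ref{env}) gives $\widehat N'_+(x_2)>\mu$, which again contradicts the supposition. $\Box$

\subsection{Appendix D}

\noindent{\bf Proof of Theorem \ref{t3} }
{\it Step 1: the chain.} Take the data of Lemma \ref{two} and let $Z=J\times J\times\{1,\dots,n\}$. For $l<n$ the chain moves from $(j_0,j,l)$ to $(j_0,j,l+1)$. From $(j_0,j,n)$ it moves to $(j,j',1)$ with probability $P_{j'}$. Thus time is divided into blocks of $n$ periods, and the blocks have i.i.d.\ types $j$. The chain is irreducible, and it is aperiodic if $n=1$. Put
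$$A(j_0,j,1)=\beta^{n-1}a_j/b_{j_0},\qquad A(j_0,j,l)=1/\beta\quad(l\ge2).$$
Since $\max A>1$, we have $B\to\infty$ as $\alpha\to1$. The value function does not depend on the coordinate $j_0$. Let $\sigma=1+\beta+\dots+\beta^{n-1}$ and $K_i(j)=\sigma\beta^{1-n}b_jx_i$.

{\it Claim.} If $1-\alpha$ and $\delta_0$ are small enough, then the following holds for every law of the noise, all its realisations and all $j_0,j$. Suppose that a block of type $j_0$ ends with investment $K_i(j_0)$, and that $g$ is used in the next block, which has type $j$. Then that block ends with investment below $K_1(j)$ if $i=1$, and above $K_2(j)$ if $i=2$.

Suppose that the claim is false. Then there is a sequence of models with $\alpha\to1$ and $\delta_0\to0$ in which it fails for the same $i,j_0,j$. We denote their functions $V$ and $N$ by $V_\alpha$ and $N_\alpha$.

{\it Step 2: uniform bounds.} Consider the linear technology $A(z)k$. Suppose that a block of type $j$ starts with output $\sigma a_jx$, has consumptions $c_1,\dots,c_n$ and ends with investment $\sigma\beta^{1-n}b_jx'$. Then
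\begin{equation}\label{bud}
\frac1\sigma\sum_{l=1}^n\beta^{l-1}c_l=a_jx-b_jx',
\end{equation}
and the next block, of type $j'$, starts with output $\sigma a_{j'}x'$.

The choice $x=x'=1$, $c_l=\tau w_j$ defines an investment plan $k^*(z)>0$ that can be followed forever. Far along our sequence, this plan remains feasible with consumption at least $c^*=\tau\min w/2$. Hence $V_\alpha(k^*(z)+c^*,z)\ge c^*$. By concavity and monotonicity, $V_\alpha(y,z)$ is bounded away from zero for each $y>0$.

If $p<0$, then $V_\alpha(y,z)\le(1-\beta)^{1/p}y$. If $p\ge0$, then $n=1$, and we use the notation of the proof of Lemma \ref{lin} at $s_1$. Fix $m\in\partial M(sX)$. Let $e<\infty$ be the supremum of $(N_\alpha(k,z)-\ell(k/b_j))^+$ over $k\le B$ and $z\in Z$, where $j$ is the type of $z$. Since $k^\alpha\le k+1$, the output following investment $k$ is at most $a_{j'}x$, where $x=(1+\delta_0)(k+1)/b_j$. By (\ref{tan}), the value at that output is at most $sX_{j'}+\mu d_{j'}(x-x_1)+u_{j'}e$. Once $(1+\delta_0)m\cdot d\le1$, it follows that
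$$N_\alpha(k,z)\le s+\mu(k+1)/b_j+(m\cdot u)e.$$
Thus $e\le\mu(x_1+1/\min b)/(1-m\cdot u)$. By (\ref{tan}) again, $V_\alpha(y,z)$ is bounded from above for each $y$.

{\it Step 3: the limit.} By Theorem 10.9 in \cite{rock} and a diagonal argument, a subsequence of $V_\alpha$ converges locally uniformly on $(0,\infty)\times Z$. Its limit $V$ is positive, concave and non-decreasing. By (M3) and Lemma \ref{sup}, $N_\alpha$ converges pointwise to a function $N$, and
$$N(k,z)=M\big(V(A(z')k,z')\big),\qquad V(y,z)=\sup_{0<k<y}W(y-k,N(k,z)).$$
The function $\widehat N(x)=N(\sigma\beta^{1-n}b_jx,(j_0,j,n))$ does not depend on $j_0$ or $j$. A power mean of order $p<1$ is at most the arithmetic mean. Hence, under (\ref{bud}),
\begin{equation}\label{nest}
W\big(c_1,W(c_2,\dots,W(c_n,\widehat N(x'))\dots)\big)\le H_j(x,x'),
\end{equation}
with equality when all $c_l$ are equal. Iterating the Bellman equation over one block gives $V(\sigma a_jx,(j_0,j,1))=\sup_{x'}H_j(x,x')$. So $\widehat N$ satisfies (\ref{linb}).

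Pass to a further subsequence along which the outputs, consumptions and investments in the offending block converge, say to $y_l,c_l,k_l\ge0$. The limits obey the linear technology and satisfy (\ref{bud}) with $x=x_i$. Moreover, $x'\ge x_1$ if $i=1$, and $x'\le x_2$ if $i=2$.

Extend $V$, $N$ and $H_j(x_i,\cdot)$ to the endpoints of their domains by continuity, and write $z_l=(j_0,j,l)$. Monotonicity gives $\limsup N_\alpha(k_\alpha,z)\le N(k,z)$ whenever $k_\alpha\to k\ge0$. Since the decisions were optimal, $V(y_l,z_l)\le W(c_l,N(k_l,z_l))$ when $y_l>0$. This also holds when $y_l=0$, because $V(y,z)\le W(y,N(y,z))$ for all $y>0$. Combining these inequalities with (\ref{nest}), we see that $x'$ maximises the concave function $H_j(x_i,\cdot)$. By Lemma \ref{lin}, $x'<x_1$ if $i=1$, and $x'>x_2$ if $i=2$. This contradiction proves the claim.

{\it Step 4: the trap.} Fix a model for which the claim holds. Start two paths at the beginning of a block, with the outputs produced from $K_1(j_0)$ and $K_2(j_0)$ when $\xi=1$. By the claim and monotonicity, at the end of every block of type $j$ the first path invests at most $K_1(j)$ and the second at least $K_2(j)$. Both paths stay in some interval $[\epsilon,B]$, on which the one-step maps are $\Lambda$-Lipschitz. Therefore
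$$\bar y_t-y_t\ge\eta:=\Lambda^{-n}\min_j\big(K_2(j)-K_1(j)\big)>0\quad\mbox{for all }t.$$

The optimal process is Feller on the compact set $[\epsilon,B]\times Z$. Along a common subsequence, the time averages of the laws of the two paths converge weakly to stationary distributions. Their mean outputs differ by at least $\eta$, so they are distinct. $\Box$

\end{document}
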